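# Two Escapes from the Kannai-Peleg Theorem: Quasi-Transitive Rankings of Sets of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kannai-Peleg Theorem says that no weak order on the nonempty subsets of six or more linearly ordered objects satisfies both dominance and independence. We ask which patterns of intransitive indifference these two axioms force, assuming that strict preference remains transitive. We show that a class of finite partial orders, closed under taking suborders, can accommodate the two axioms at every domain size if and only if it includes one of two explicit classes: the ordinal sums of disjoint unions of chains, or the series-parallel interval orders. Every other such class yields an impossibility theorem. In particular, the impossibility extends to semiorders, where it begins at exactly eight objects, but disappears for interval orders, where a simple median rule satisfies both axioms. Adding monotone consistency closes the second of the two escapes. We also obtain the corresponding classification for several impossibilities found by the automated search of Geist and Endriss.

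## 1. Introduction

An agent who knows the possible outcomes of each of her actions, but not their probabilities, has to compare sets of outcomes. So does a voter who expects a tie to be broken in an unknown way. The literature on *ranking sets of objects* studies how such comparisons should depend on preferences over single objects (Barberà, Bossert, & Pattanaik, 2004). Two principles are central to it. *Dominance* says that a set improves when it gains a new best element and deteriorates when it gains a new worst element. *Independence* says that a strict preference between two sets is not reversed when both gain the same element. Kannai and Peleg (1984) proved that no weak order satisfies both once there are six objects.

There have been several responses. One is to vary the two principles (e.g., Fishburn, 1984; Nitzan & Pattanaik, 1984; Pattanaik & Peleg, 1984). Another is to rank only some of the sets (Maly, Truszczyński, & Woltran, 2019; Maly, 2022). A third is to ask for less than a weak order. This does not help under strict independence (Barberà & Pattanaik, 1984), but it does help under ordinary independence: the incomplete preorder that compares both the best and the worst elements satisfies the two principles (see Maly, 2022, Example 5).

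Our starting point is the work of Geist and Endriss (2011). In their automated search for impossibility theorems, reflexivity, completeness and transitivity are axioms like any other, to be switched on and off. They suggest applying their method to other types of order, and their Preservation Theorem indeed covers every universally quantified order axiom. There are infinitely many such axioms. A SAT solver can test them only one at a time, and its finding a model on a small domain does not establish a general possibility. We therefore ask about all of them at once: *exactly which order axioms conflict with dominance and independence?*

We answer this question for axioms about a transitive strict preference, where two sets count as indifferent if neither is preferred. There turn out to be exactly two minimal ways of avoiding the impossibility (Theorem 3). The agent must admit either arbitrarily many long, mutually indifferent chains, stacked in layers, or arbitrarily deeply nested indifferences.

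The boundary separates the two standard models of intransitive indifference, the semiorders of Luce (1956) and the interval orders of Fishburn (1970):

| Type of ranking | Dominance and independence are consistent |
|---|---|
| weak order | for at most 5 objects (Kannai & Peleg, 1984) |
| semiorder | for at most 7 objects (Theorem 4) |
| interval order | for any finite number of objects (Theorem 2) |

Both bounds are exact. This contrasts with Arrow's Theorem, which, given four alternatives, survives both weakenings (Blair & Pollak, 1979; Blau, 1979). We are not aware of an earlier classification of this kind for ranking sets of objects.

Section 2 sets up the framework. Section 3 constructs three rankings that satisfy both principles, and Section 4 proves the classification. Section 5 treats semiorders and two further combinations of axioms. Section 6 concludes, and Appendix A lists the axioms.

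## 2. Ranking Sets of Objects

### 2.1 Formal Framework

Let $X$ be a finite, linearly ordered set of objects. We identify objects with rational numbers, larger ones being better. The elements of a set $A$ are written $a_1<a_2<\cdots$, and likewise for other letters. We write $A<B$ if $\max A<\min B$.

A *ranking* is a strict partial order $\succ$ on the nonempty subsets of $X$. We write $A\succeq B$ if $B\succ A$ fails, and $A\sim B$ if neither set is preferred to the other. Thus $\succeq$ is complete and *quasi-transitive*, but $\sim$ need not be transitive. Our main axioms are dominance, or the *Gärdenfors principle* (GF), which has two parts, and independence:

- (GF1) $A\cup\{x\}\succ A$ whenever $x>\max A$.
- (GF2) $A\succ A\cup\{x\}$ whenever $x<\min A$.
- (IND) $A\succ B$ implies $A\cup\{x\}\succeq B\cup\{x\}$ whenever $x\notin A\cup B$.

The weaker axioms (topIND) and (botIND) restrict (IND) to objects $x$ above, respectively below, all of $A\cup B$. Completeness is no restriction for these axioms, since declaring incomparable sets indifferent preserves them and leaves $\succ$ unchanged.

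By (GF) and transitivity, every set is better than its proper initial segments and worse than its proper final segments. In particular,

$$B<A\quad\Longrightarrow\quad A\succ A\cup B\succ B. \tag{1}$$

The *mirror image* of a ranking is given by $A\succ^*B\iff -B\succ -A$. Mirroring preserves (GF) and (IND), interchanges (topIND) and (botIND), and replaces the partial order by its dual.

### 2.2 Order Axioms and the Kannai-Peleg Theorem

A poset *contains* another if it has an induced subposet isomorphic to it. We write $\mathbf k$ for the chain with $k$ elements and $P+Q$ for the disjoint union of two posets. The *ordinal sum* $P\oplus Q$ places all of $Q$ above all of $P$.

*Weak orders* are the posets not containing $\mathbf 2+\mathbf 1$, and *interval orders* are those not containing $\mathbf 2+\mathbf 2$. *Semiorders* contain neither $\mathbf 2+\mathbf 2$ nor $\mathbf 3+\mathbf 1$. Finite semiorders are the orders represented by a utility function with a constant threshold (Scott & Suppes, 1958).

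**Theorem 1** (Kannai and Peleg, 1984). *If $|X|\ge 6$, then no ranking satisfying (GF) and (IND) is a weak order.*

We want to know what can replace "weak order" in this statement.

**Definition 1.** An *order class* is a class of finite posets that includes every poset contained in one of its members. A set $\Gamma$ of axioms is *compatible* with an order class $\mathcal C$ if, for every finite $X$, some ranking in $\mathcal C$ satisfies $\Gamma$.

Order classes are exactly the classes of finite posets defined by sets of universal sentences about $\succ$ and equality. Restricting a ranking to the subsets of some $Y\subseteq X$ preserves membership in $\mathcal C$, as well as each axiom of Appendix A. This is immediate, and it is an instance of the Preservation Theorem of Geist and Endriss (2011). Hence every incompatibility is an impossibility theorem, valid from some domain size onwards.

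**Definition 2.** PAR is the class of ordinal sums of disjoint unions of finite chains. NEST is the smallest class that includes the empty poset and is closed under ordinal sums and under $P\mapsto P+\mathbf 1$.

Both are order classes, and both are closed under duality. The members of NEST are the series-parallel interval orders. Neither class includes the other: $\mathbf 2+\mathbf 2$ lies only in PAR, and $(\mathbf 1\oplus(\mathbf 1+\mathbf 1))+\mathbf 1$ lies only in NEST.

## 3. Three Rankings Satisfying Dominance and Independence

### 3.1 The Median Ranking

For a set $A$ and a real number $t$, let

$$\delta_A(t)=|\{a\in A:a>t\}|-|\{a\in A:a<t\}|,$$

and let $M(A)$ be the set of zeros of $\delta_A$. If $|A|$ is odd, then $M(A)$ consists of the middle element. If $|A|$ is even, it is the open interval between the two middle elements. The *median ranking* sets $A\succ B$ if every point of $M(A)$ exceeds every point of $M(B)$.

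Comparing sets by their medians goes back to Nitzan and Pattanaik (1984). The feature that matters here is that overlapping medians are left unranked.

**Theorem 2.** *For every finite $X$, the median ranking is an interval order satisfying (GF) and (IND).*

*Proof.* The ranking is represented by intervals, so it is an interval order. Adding a new maximum moves $M(A)$ from a point to an open interval just above it, or from an open interval to its upper endpoint. This gives (GF1), and (GF2) is symmetric.

Let $A'=A\cup\{x\}$ and $B'=B\cup\{x\}$ with $x\notin A\cup B$, and suppose that $A\succ B$ and $B'\succ A'$. One of $M(A)$ and $M(A')$ is a single point $\alpha$, which lies in the closure of the other. Define $\beta$ likewise for $B$. The first preference gives $\alpha\ge\beta$ and the second gives $\beta\ge\alpha$, so $\alpha=\beta$.

If $|A|$ and $|B|$ have the same parity, then $M(A)=M(B)$ or $M(A')=M(B')$, which is impossible. Otherwise $\alpha$ lies both in $M(A)\cup M(B)$, where $\delta_A-\delta_B$ is positive, and in $M(A')\cup M(B')$, where $\delta_{A'}-\delta_{B'}$ is negative. But these two differences are the same function. □

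### 3.2 Rankings in PAR and NEST

The next two rankings are less appealing, but they use as few patterns as possible. Both prefer the set with the larger minimum. They therefore satisfy (GF2) and *simple uncertainty aversion* (SUAv), which requires $\{y\}\succ\{x,z\}$ for $x<y<z$.

**Lemma 1.** *The axioms (GF), (IND) and (SUAv) are jointly compatible with PAR.*

*Proof.* Let $X=\{1,\dots,n\}$ and $w(A)=\sum_{a\in A}2^a$. Rank sets by their minimum first. Among the sets with minimum $x$, place $\{x\}$ at the bottom and group the others by their second element. Order each group by $w$, and make different groups indifferent. This ranking lies in PAR and satisfies (GF1).

For (IND), let $A\succ B$ and $x\notin A\cup B$. If $a_1=b_1$, then the enlarged sets have equal minima and the first has greater weight. If $a_1>b_1$ and $x>b_1$, then the first still has the larger minimum. If $x<b_1<a_1$, then the enlarged sets lie in different groups with minimum $x$. In no case is the preference reversed. □

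The second construction removes some comparisons from the lexicographic maximin order (cf. Pattanaik & Peleg, 1984). Write $A>_{\rm lex}B$ if $B$ is a proper initial segment of $A$, or if $a_i>b_i$ at the first position where the sets differ.

**Lemma 2.** *The axioms (GF), (IND) and (SUAv) are jointly compatible with NEST.*

*Proof.* For nonempty $C$, we define a poset $T(C)$ on the sets having $C$ as a proper initial segment, by downward induction on $\max C$. Let $y_1<\dots<y_r$ be the objects above $C$, and put $C_i=C\cup\{y_i\}$. Regarding $C_i$ as a one-point poset, define

$$Q_0=\emptyset,\qquad Q_i=(Q_{i-1}+C_i)\oplus T(C_i),\qquad T(C)=Q_r.$$

Our ranking is the ordinal sum of the posets $\{x\}\oplus T(\{x\})$, in increasing order of $x$. It lies in NEST. Every set is better than its proper initial segments, so (GF1) holds. Moreover, $A\succ B$ implies $A>_{\rm lex}B$.

Let $A\succ B$ and $x\notin A\cup B$. Suppose first that $B$ is not an initial segment of $A$. Then the least element of their symmetric difference belongs to $B$, and $A$ has a larger element. This remains true after adding $x$. Hence $A\cup\{x\}>_{\rm lex}B\cup\{x\}$, which excludes a reversal.

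Now suppose that $B$ is an initial segment of $A$, and let $a=\min(A\setminus B)$. If $x<a$, then $B\cup\{x\}$ is an initial segment of $A\cup\{x\}$. If $x>a$, then in the construction of $T(B)$ we have $B\cup\{x\}=C_i$ and $A\cup\{x\}\in Q_{i-1}$ for some $i$, so these sets are indifferent. □

## 4. Classification of Order Axioms

We now show that there is no third escape. We first pass to a highly symmetric ranking on an infinite domain. If it omits a member of each of our two classes, then it must compare large sets lexicographically. But such comparisons force it to contain every member of NEST after all.

### 4.1 Reduction to Invariant Rankings

A ranking of the finite nonempty subsets of $\mathbb Q$ is *invariant* if it is preserved by every increasing bijection of $\mathbb Q$. Equivalently, the comparison of $A$ and $B$ depends only on the relative order of their elements. This is the familiar axiom of neutrality. We obtain it from a standard argument going back to Ramsey (1930).

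**Lemma 3.** *If a set $\Gamma$ of axioms from Appendix A is compatible with $\mathcal C$, then some invariant ranking satisfies $\Gamma$ and has all its finite subposets in $\mathcal C$.*

*Proof.* Fix $n$, and take a ranking in $\mathcal C$ satisfying $\Gamma$ on a sufficiently large domain. For each $r\le n$, colour each set of $r$ objects by the ranking of its subsets, transferred to $\{1,\dots,r\}$ by the increasing bijection. Ramsey's Theorem gives $n$ objects on which each of these colourings is constant. We obtain a ranking in $\mathcal C$ on $\{1,\dots,n\}$ that satisfies $\Gamma$ and in which comparisons depend only on relative order.

There are finitely many such rankings for each $n$, and each restricts to one for $n-1$. König's Lemma gives an infinite sequence of them, each extending the previous one. Compare finite subsets of $\mathbb Q$ as this sequence compares sets in the same relative order. The restriction of the result to any finite set of objects is isomorphic to a member of the sequence, which proves the claim. □

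Call an invariant ranking *admissible* if it satisfies (GF), (topIND) and (botIND). Let $K_k$ be the disjoint union of $k$ chains with $k$ elements each. By invariance and (1), the finite posets contained in an admissible ranking are closed under ordinal sums. Consequently, *an admissible ranking that omits a member of PAR omits some $K_k$*.

### 4.2 The Structure of Admissible Rankings

Throughout this subsection, $\succ$ is admissible. A *$p$-set* is a set of $p$ objects. For $1\le m<p$, *gap $m$* of a $p$-set $A$ is the interval $(a_m,a_{m+1})$. Gaps $0$ and $p$ are the rays below and above $A$.

**Lemma 4.** *Let $C$ be a finite, possibly empty set, and let $1\le m<p$. Suppose that, for all $p$-sets $S,S'$ above $C$,*

1. *$C\cup S'\succ C\cup S$ if $S<S'$, and*
2. *$C\cup S'\sim C\cup S$ if $S'$ lies in gap $m$ of $S$.*

*Then $\succ$ contains every member of NEST.*

*Proof.* By induction, every member of NEST can be realised by sets $C\cup S$, with all the $p$-sets $S$ in any prescribed open interval above $C$. For $P\oplus Q$, use two disjoint subintervals. For $P+\mathbf 1$, choose a $p$-set $S$ in the interval to supply the isolated point, and realise $P$ in gap $m$ of $S$. □

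Call $\succ$ *decisive on gaps* if two sets of equal size are never indifferent when one lies in a gap of the other. By (1), invariance and Lemma 4 with $C=\emptyset$, this holds whenever $\succ$ omits a member of NEST.

**Lemma 5.** *If $\succ$ is decisive on gaps and $\{2,3\}\succ\{1,4\}$, then $a_1>b_1$ implies $A\succ B$.*

*Proof.* Let $A$ be a $p$-set. By (1), the $p$-sets in gap $0$ are worse than $A$ and those in gap $p$ are better. Let $\pi(p)\in\{1,\dots,p\}$ be the first gap whose $p$-sets are better than $A$. By invariance, it depends only on $p$. By decisiveness, the $p$-sets in gap $\pi(p)-1$ are worse than $A$. Call $a_{\pi(p)}$ the *pivot* of $A$.

Suppose that the pivot of $A$ exceeds that of $B$, where the sets may differ in size. Choose an $|A|$-set $A'$ just below the former pivot and a $|B|$-set $B'$ just above the latter, with $B'<A'$. Then $A\succ A'\succ B'\succ B$. So the set with the larger pivot is always preferred.

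It remains to show that $\pi(p)=1$ for all $p$. This is trivial for $p=1$ and assumed for $p=2$. Suppose that it holds for some $p\ge2$, and let $m=\pi(p+1)$. Take $p$-sets $A$ and $B$ with $A$ in gap $1$ of $B$, so that $A\succ B$.

If $2\le m\le p$, add a common new maximum. The pivots become $a_m<b_m$, contradicting (topIND). If $m=p+1$, add a common new minimum. The pivots become $a_p<b_p$, contradicting (botIND). Hence $m=1$. □

The conclusion of Lemma 5 gives the case $i=1$ of the following property.

> $(L_i)$ There is an $s_i\ge i$ such that $A\succ B$ whenever $|A|,|B|\ge s_i$, the sets agree in their first $i-1$ elements, and $a_i>b_i$.

**Lemma 6.** *If $\succ$ omits some $K_k$ and some member of NEST, then $(L_i)$ implies $(L_{i+1})$.*

*Proof.* Fix an $i$-set $C$. In this proof, $S$, $S'$ and $S''$ denote sets above $C$ with at least $s_i$ elements. Applying $(L_i)$ with $\min C$ removed, and restoring it by (botIND), we obtain

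$$\min S'>\min S\quad\Longrightarrow\quad C\cup S'\succeq C\cup S. \tag{2}$$

We must make this preference strict for large sets.

Call $p\ge s_i$ a *break* if $C\cup S'\sim C\cup S$ when $S<S'$, $|S'|=p$ and $|S|=p+1$. By invariance, the choice of sets does not matter. If $p$ is a break, then

$$S<S'\text{ and }|S'|\le p<|S|\quad\Longrightarrow\quad C\cup S'\sim C\cup S. \tag{3}$$

Otherwise (2) would give $C\cup S'\succ C\cup S$. By (GF1), this preference would survive extending $S'$ at the top to size $p$ and truncating $S$ at the top to size $p+1$.

Suppose that there are infinitely many breaks. Choose breaks $p_1,\dots,p_k$ with $p_1\ge s_i+k$ and $p_{j+1}\ge p_j+k$. Choose sets $S_1>S_2>\dots>S_k>C$ with $|S_j|=p_j$. For each $j$, the $k$ longest initial segments of $C\cup S_j$ form a chain. For $j<l$, the $j$th and $l$th chains are mutually indifferent, by (3) with $p=p_j$. This gives $K_k$, a contradiction.

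Hence there is an $s\ge\max(s_i,2)$ such that no $p\ge s$ is a break. We claim that

$$S<S'\text{ and }|S|,|S'|\ge s\quad\Longrightarrow\quad C\cup S'\succ C\cup S. \tag{4}$$

We may assume $|S|>|S'|$, because extending $S$ at the top, while staying below $S'$, only improves $C\cup S$. Now pass from $S'$ to $S$ through sets each of which lies below its predecessor and has one more element. With $C$ added, each step is a strict loss, by (2) and the absence of breaks. This proves (4).

Finally, let $|S|,|S'|\ge s$ and $\min S'>\min S$. Choose an $|S|$-set $S''$ in gap $1$ of $S$ and below $S'$. By (4), invariance and Lemma 4, the sets $C\cup S''$ and $C\cup S$ are not indifferent. So (4) and (2) give

$$C\cup S'\succ C\cup S''\succ C\cup S.$$

By invariance, $(L_{i+1})$ holds with $s_{i+1}=i+s$. □

**Lemma 7.** *If $(L_i)$ holds for all $i$, then $\succ$ contains every member of NEST.*

*Proof.* For nonempty $C$, let $\mathcal F(C,s)$ be the family of sets of size at least $s$ having $C$ as an initial segment. We show, by induction on the construction of NEST, that each of its members is contained in every such family. The empty poset is trivial.

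For $P\oplus Q$, let $i=|C|$ and $s'=\max(s,s_{i+1})$, and choose $y<z$ above $C$. Realise $P$ in $\mathcal F(C\cup\{y\},s')$ and $Q$ in $\mathcal F(C\cup\{z\},s')$. By $(L_{i+1})$, all of $Q$ is above all of $P$.

For $P+\mathbf 1$, we may extend $C$ at the top so that $i=|C|\ge s$. Choose $t_1<t_2<\cdots$ above $C$, and put

$$D_j=C\cup\{t_1,\dots,t_j\},\qquad \mathcal B=\{B\in\mathcal F(C,s_{i+1}):b_{i+1}<t_1\}.$$

Each $D_j$ stands in the same relation to all members of $\mathcal B$. Indeed, let $B,B'\in\mathcal B$ and $D_j\succ B$. Choose an increasing bijection $g$ that is the identity outside $(\max C,t_1)$ and satisfies $g(b_{i+1})>b'_{i+1}$. Invariance and $(L_{i+1})$ give $D_j\succ g(B)\succ B'$. If instead $B\succ D_j$, choose $g(b_{i+1})<b'_{i+1}$ to obtain $B'\succ g(B)\succ D_j$.

Now $D_0=C$ is worse than the members of $\mathcal B$ by (GF1), whereas $D_j$ is better for large $j$ by $(L_{i+1})$. Let $j\ge1$ be least such that $D_j$ is not worse. Choose $B\in\mathcal B$ with $\max B<t_1$. Then $B\succ D_{j-1}$, so (topIND) gives $B\cup\{t_j\}\succeq D_j$. Since $B\cup\{t_j\}\in\mathcal B$, the set $D_j$ is not better either.

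Thus $D_j$, which is not in $\mathcal B$, is indifferent to all of $\mathcal B$. Choose $y\in(\max C,t_1)$, realise $P$ in $\mathcal F(C\cup\{y\},s_{i+1})\subseteq\mathcal B$, and add $D_j$. □

### 4.3 The Classification Theorem

**Theorem 3** (Classification Theorem). *An order class $\mathcal C$ is compatible with (GF) and (IND) if and only if it includes PAR or NEST. The same holds if (IND) is weakened to (topIND) and (botIND). In either version, one of (SUAv) and its mirror image (SUAp) may be added.*

*Proof.* Sufficiency follows from Lemmas 1 and 2 and their mirror images.

For necessity, suppose that $\mathcal C$ is compatible with (GF), (topIND) and (botIND) but includes neither class. Lemma 3 gives an admissible ranking that omits some $K_k$ and some member of NEST. It is decisive on gaps. Mirroring preserves these properties, so we may assume $\{2,3\}\succ\{1,4\}$. Lemmas 5 and 6 give $(L_i)$ for all $i$. By Lemma 7, the ranking contains every member of NEST, a contradiction. □

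The versions of Theorem 3 correspond to Impossibilities No. 9, 12, 28, 57 and 61 of Geist and Endriss (2011). So uncertainty aversion, which lowers the critical domain size for weak orders from six to four, has no effect on which order classes are eventually ruled out.

**Corollary 1.** *Forbidding a set $\Phi$ of finite posets is incompatible with (GF) and (IND) if and only if $\Phi$ meets both PAR and NEST. In particular, a finite poset occurs in all rankings satisfying (GF) and (IND) on sufficiently large domains if and only if it is an ordinal sum of posets each consisting of one chain and some isolated points.*

*Proof.* The first statement follows from Theorem 3, because PAR and NEST are order classes. For the second, the posets described lie in both classes. Conversely, a member of NEST omits $\mathbf 2+\mathbf 2$. If it also lies in PAR, then each of its summands has at most one chain with more than one element. □

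Thus, whenever a collection of universal axioms about a transitive $\succ$ produces an impossibility together with (GF) and (IND), at most two of them already do so, possibly at a larger domain size.

**Example 1.** Any fixed bound on the number of pairwise indifferent sets yields an impossibility theorem, because antichains lie in both classes.

**Example 2.** So does requiring an interval order representable by closed intervals of at most $r$ different lengths. This excludes $\mathbf 2+\mathbf 2\in{\rm PAR}$. It also excludes $U_{r+1}\in{\rm NEST}$, where $U_1=\mathbf 1$ and $U_{d+1}=(\mathbf 1\oplus U_d\oplus\mathbf 1)+\mathbf 1$. Indeed, the interval of the new isolated point must be longer than all those of $U_d$.

## 5. Further Results

### 5.1 The Critical Domain Size for Semiorders

The proof of Theorem 3 gives no explicit bound on the domain size at which an impossibility begins. For semiorders we can determine this size exactly.

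**Theorem 4.** *A semiorder satisfying (GF) and (IND) exists if and only if $|X|\le7$. If $|X|\ge8$, then every ranking satisfying (GF), (topIND) and (botIND) contains $\mathbf 3+\mathbf 1$.*

*Proof.* Suppose that a ranking on $X=\{0,\dots,7\}$ satisfies the latter axioms and omits $\mathbf 3+\mathbf 1$. Then, for all sets $A,B,C,E$,

$$A\succ B\succ C\quad\Longrightarrow\quad A\succ E\ \text{ or }\ E\succ C. \tag{5}$$

Since $\{4\}\succ\{3,4\}\succ\{3\}$, we have $\{4\}\succ\{1,\dots,6\}$ or $\{1,\dots,6\}\succ\{3\}$. These cases are mirror images, so assume the first. Then (botIND) gives $\{0,4\}\succeq\{0,\dots,6\}$. Also $\{0,1,2,3\}\succ\{0\}$, so (topIND) gives $\{0,\dots,4\}\succeq\{0,4\}$. This contradicts (5) for $E=\{0,4\}$ and the chain

$$\{0,\dots,6\}\succ\{0,\dots,5\}\succ\{0,\dots,4\}.$$

It remains to construct a semiorder on $X=\{-3,\dots,3\}$. Let $I=\{-2,\dots,2\}$, and let $l_A$ and $h_A$ be the least and greatest elements of $A\cap I$, when it is nonempty. Let $u$ take the values $-21,-10,0,10,21$ on $I$, in this order. Assign types and values as follows, with the exceptions $V(\{-3\})=-100$ and $V(\{3\})=100$.

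| $A\cap\{-3,3\}$ | Type $\tau(A)$ | Value $V(A)$ |
|---|---|---|
| $\{-3\}$ | $-1$ | $10h_A+l_A$ |
| $\emptyset$ | $0$ | $u(l_A)+u(h_A)$ |
| $\{-3,3\}$ | $1$ | $0$ |
| $\{3\}$ | $2$ | $10l_A+h_A$ |

Set $A\succ B$ if $\tau(A)>\tau(B)$, or if the types agree and $V(A)-V(B)\ge10$. This is a semiorder, with utility $1000\tau+V$. Since $V(-A)=-V(A)$, comparisons within types are symmetric under mirroring.

Adding a new maximum either raises the type, or keeps it and raises $V$ by at least $10$. A new minimum has the opposite effect. So (GF) holds.

For (IND), let $A\succ B$ and $x\notin A\cup B$. Adding $x$ preserves the difference of types, so we may assume that the types agree. Type $1$ has no strict preferences. In type $-1$, a strict preference requires a strictly larger maximum. Adding $x\in I$ therefore cannot reverse it, and adding $3$ produces indifference. Type $2$ is symmetric.

Consider type $0$. If $l_A\ge l_B$ and $h_A\ge h_B$, then these inequalities survive adding $x$, and there is no reversal. Otherwise we may assume by symmetry that $d=h_B-h_A\ge1$. Since $|u(t)-10t|\le1$, the preference $A\succ B$ implies $l_A+h_A>l_B+h_B$. Hence $l_A-l_B\ge d+1$ and $4\ge h_B-l_B\ge2d+1$. So $d=1$ and $l_A-l_B\ge2$.

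- If $x=-3$, the enlarged $B$ has an advantage in value of $10-(l_A-l_B)<10$.
- If $x=3$, its advantage is $1-10(l_A-l_B)<0$.
- Let $x\in I$. If $l_B\ge-1$, then $(l_B,l_A,h_A,h_B)=(-1,1,1,2)$ and $V(A)-V(B)=9$, contradicting $A\succ B$. So $l_B=-2$ and $x\ge-1$. The minimum of $A\cup\{x\}$ then contributes at least $11$ more to $V$ than that of $B\cup\{x\}$, while its maximum contributes at most $11$ less.

In no case is the preference reversed. □

### 5.2 Monotone Consistency

*Monotone consistency* (MC), due to Arlegi (2003), says that $A\succeq B$ implies $A\cup B\succeq B$. It closes exactly one of the two escapes. Here our convention that $\succeq$ is complete does matter, because $\succeq$ occurs in the premise of the axiom.

**Theorem 5.** *An order class is compatible with (GF), (IND) and (MC) if and only if it includes PAR. In particular, no interval order satisfies these axioms on a sufficiently large domain.*

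*Proof.* In the ranking of Lemma 1, $A\succeq B$ implies $a_1\ge b_1$. Then $A\cup B$ has the same minimum as $B$ and at least its weight, so (MC) holds.

Conversely, by Lemma 3 it suffices to show that an admissible ranking satisfying (MC) contains every $K_k$. First observe that

$$x<\min B\text{ and }B'\subseteq B\quad\Longrightarrow\quad B\succ B'\cup\{x\}. \tag{6}$$

Otherwise (MC) would give $B\cup\{x\}\succeq B$, contradicting (GF2). In particular, lowering the minimum of a set makes it strictly worse. We distinguish three cases.

*The ranking is not decisive on gaps.* Then, for some $1\le m<p$, every $p$-set is indifferent to the $p$-sets in its gap $m$. Choose $k$ such sets, each in gap $m$ of the previous one. Vary the minimum of each over $k$ values, close enough to preserve the nesting. By (6), we obtain $K_k$.

*We have $\{1,4\}\succ\{2,3\}$.* Let $a<a'<b'<b<t$. Invariance and (topIND) give $\{a,b,t\}\succeq\{a',b',t\}$. This preference cannot be strict: (6) gives $\{a',b',t\}\succ\{a,t\}$, whereas $\{t\}\succ\{b,t\}$ and (botIND) give $\{a,t\}\succeq\{a,b,t\}$. So the two triples are indifferent. Take $k$ nested pairs, add $t$ above them all, and vary the minima as before. We obtain $K_k$.

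*The ranking is decisive on gaps and $\{2,3\}\succ\{1,4\}$.* Then Lemma 5 applies. Let $I\subseteq J$ be finite nonempty sets of positive integers with $\min I>\min J$. From $I\succ J$ and (botIND) we get $I\cup\{0\}\succeq J\cup\{0\}$. From $J\succ I\cup\{0\}$ and (MC) we get the converse. Now choose $k$-sets of integers $R_1>\dots>R_k>\{k\}$. For each $j\le k$, the sets $\{0\}\cup\{j,j+1,\dots,r\}$ with $r\in R_j$ form a chain, and these chains are mutually indifferent. □

### 5.3 An Impossibility with Simple Dominance

The result that Geist and Endriss (2011) single out is their Impossibility No. 16. It concerns simple dominance (SDom), independence, simple uncertainty aversion and simple top monotonicity (STopMon). It too has exactly two minimal escapes, but they are different ones.

**Theorem 6.** *An order class is compatible with (SDom), (IND), (SUAv) and (STopMon) if and only if it includes all disjoint unions of two chains, or all posets consisting of one chain and some isolated points.*

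*Proof.* Call a set *small* if it has at most two elements, and *large* otherwise. Order the small sets by $>_{\rm lex}$, and make them indifferent to all large sets. Either make all large sets indifferent, or order them by cardinality and then by $>_{\rm lex}$. These two rankings have the required shapes and satisfy (SDom), (SUAv) and (STopMon).

For (IND), let $A\succ B$. If $|A|=|B|$, adding a common element preserves $>_{\rm lex}$. If the sizes differ and both sets are large, it preserves the order of their sizes. If the sizes differ and both are small, it produces one small and one large set. So there are no reversals.

Conversely, take $3k+1$ objects, arranged as $\{0\}<Y<Z<W$ with $|Y|=|Z|=|W|=k$. Let $y\in Y$, $z\in Z$ and $w\in W$. By (SUAv) and (IND), we have $\{0,z\}\succeq\{0,y,w\}$. This preference cannot be strict: (STopMon) gives $\{0,w\}\succ\{0,z\}$, whereas $\{0,y\}\succ\{0\}$ and (IND) give $\{0,y,w\}\succeq\{0,w\}$.

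So the $k$ pairs $\{0,z\}$, which form a chain by (STopMon), are indifferent to all $k^2$ triples $\{0,y,w\}$. Any poset with $k^2$ elements has a chain or an antichain of size $k$. Hence the ranking contains either $\mathbf k+\mathbf k$ or a chain $\mathbf k$ with $k$ isolated points. An order class that includes neither of the stated classes excludes both of these posets for large $k$. □

## 6. Conclusion

For complete, quasi-transitive rankings of sets, we have determined which universal order axioms produce an impossibility with each of three combinations of principles:

- Dominance and independence leave two minimal escapes, PAR and NEST. Interval orders suffice, while semiorders fail from exactly eight objects onwards.
- With monotone consistency added, only PAR remains.
- The axioms of Impossibility No. 16 leave two other minimal escapes: two chains, or one chain with isolated points.

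Three questions remain open. First, we do not know how fast the critical domain size grows with the size of the forbidden posets. Second, our arguments rely on the transitivity of strict preference, and merely acyclic relations may have further minimal escapes. Third, each combination studied here has finitely many minimal escapes. It would be interesting to know whether this holds for every subset of the twenty axioms of Geist and Endriss.

## Appendix A. List of Axioms

The names are those used by Geist and Endriss (2011). All sets are nonempty, and larger objects are better.

| Name | Statement |
|---|---|
| (GF1) | $A\cup\{x\}\succ A$ if $x>\max A$ |
| (GF2) | $A\succ A\cup\{x\}$ if $x<\min A$ |
| (SDom) | $\{y\}\succ\{x,y\}\succ\{x\}$ if $x<y$ |
| (IND) | $A\succ B\Rightarrow A\cup\{x\}\succeq B\cup\{x\}$ if $x\notin A\cup B$ |
| (topIND) | the same implication, if $x>\max(A\cup B)$ |
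| (botIND) | the same implication, if $x<\min(A\cup B)$ |
| (SUAv) | $\{y\}\succ\{x,z\}$ if $x<y<z$ |
| (SUAp) | $\{x,z\}\succ\{y\}$ if $x<y<z$ |
| (STopMon) | $\{x,z\}\succ\{x,y\}$ if $x<y<z$ |
| (MC) | $A\succeq B\Rightarrow A\cup B\succeq B$ |

## References

Arlegi, R. (2003). A note on Bossert, Pattanaik and Xu's "Choice under complete uncertainty: axiomatic characterization of some decision rules". *Economic Theory*, 22.

Barberà, S., Bossert, W., & Pattanaik, P. K. (2004). Ranking sets of objects. In *Handbook of Utility Theory*, Vol. 2. Kluwer.

Barberà, S., & Pattanaik, P. K. (1984). Extending an order on a set to the power set: Some remarks on Kannai and Peleg's approach. *Journal of Economic Theory*, 32.

Blair, D. H., & Pollak, R. A. (1979). Collective rationality and dictatorship: The scope of the Arrow theorem. *Journal of Economic Theory*, 21.

Blau, J. H. (1979). Semiorders and collective choice. *Journal of Economic Theory*, 21.

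Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7.

Fishburn, P. C. (1984). Comment on the Kannai-Peleg impossibility theorem for extending orders. *Journal of Economic Theory*, 32.

Geist, C., & Endriss, U. (2011). Automated search for impossibility theorems in social choice theory: Ranking sets of objects. *Journal of Artificial Intelligence Research*, 40, 143–174. arXiv:1401.3866.

Kannai, Y., & Peleg, B. (1984). A note on the extension of an order on a set to the power set. *Journal of Economic Theory*, 32.

Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica*, 24.

Maly, J. (2022). Ranking sets of objects: The complexity of avoiding impossibility results. *Journal of Artificial Intelligence Research*, 73. arXiv:2104.05425.

Maly, J., Truszczyński, M., & Woltran, S. (2019). Preference orders on families of sets: When can impossibility results be avoided? *Journal of Artificial Intelligence Research*, 66.

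Nitzan, S., & Pattanaik, P. K. (1984). Median-based extensions of an ordering over a set to the power set: An axiomatic characterization. *Journal of Economic Theory*, 34.

Pattanaik, P. K., & Peleg, B. (1984). An axiomatic characterization of the lexicographic maximin extension of an ordering over a set to the power set. *Social Choice and Welfare*, 1.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30.

Scott, D., & Suppes, P. (1958). Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23.
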